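# Characterising the Bounds Produced by Grid Refinement for Partially Observable Probabilistic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal reachability probabilities under partial observability are commonly bounded from above by Freudenthal interpolation on a uniform grid of beliefs, whose resolution $M$ is raised until the bound is good enough. We determine exactly which sequences of bounds this procedure can produce on a finite model with rational probabilities. Apart from the zero sequence, they are the rational sequences in $[0,1]$ that are computable in time polynomial in $M$, bounded away from zero, and largest at $M=1$. We also show that the resolutions at which the bound is exact can form any set of integers $M\ge2$ decidable in time polynomial in $M$. This holds even for discounted models, where the bounds converge. The proofs use the interpolation to run a counter machine on input $M$. We illustrate the effect with a seven-state model whose bound is given by the divisors of $2M^2$.

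## 1 Introduction

A controller often has to act without seeing the whole state of a system. Such situations are modelled by *partially observable Markov decision processes* (POMDPs) or, when timing matters, by the *partially observable probabilistic timed automata* (POPTAs) of Norman, Parker and Zou [11]. Verifying these models typically requires an upper bound on the maximal probability $V$ of reaching a target.

The method of [11,12], implemented in PRISM, reduces a POPTA to a finite POMDP and applies Lovejoy's grid [8]. Beliefs are restricted to multiples of $1/M$, and all others are interpolated using the Freudenthal triangulation. This gives a bound $U_M\ge V$. If the bound is too weak, the *resolution* $M$ is increased. For one model of a non-repudiation protocol in [11], for example, the bound is $0.281$ at $M=8$ and meets the lower bound $0.25$ at $M=24$.

In this paper, we ask what a user of this loop can see. *Which sequences $U_1,U_2,\dots$ arise from a fixed model, and at which sets of resolutions can the bound be exact?*

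We answer both questions for finite models with rational probabilities. There are three evident constraints: $U_M$ is computable in time polynomial in $M$, it is at most $U_1$, and it is bounded away from zero unless it is always zero. Our first theorem says that there are no others. One model reproduces any such sequence exactly, at every resolution. In particular, the bound can be exact at $M=2$ and become strictly worse with every refinement.

Our second theorem shows that convergence does not remove this irregularity. Even for a discounted model, the exact resolutions can be the primes, or any other set of integers $M\ge2$ decidable in time polynomial in $M$.

To prove these results, we view a grid belief as a placement of $M$ tokens, and interpolation as a correlated rounding. The correlation allows two tokens to certify whether a pile of other tokens is empty, has one element, or has even size. From these tests we build a counter machine whose input is the resolution.

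**Related work.** Yu and Bertsekas [14] prove convergence of grid approximations for discounted problems, and for average-cost problems under additional hypotheses. They also observe experimentally that more grid points need not give a better bound. Bork et al. [1] use the same triangulation in an adaptive refinement loop.

In [11], asymptotic convergence is asserted with reference to [13]. For maximal reachability it cannot hold on all models, because $V$ is approximable from below but is not approximable [9]. Fijalkow et al. [4] also point out the lack of a guarantee. This argument shows that some model fails, but does not describe its bounds and does not apply to discounted models. We know of no earlier characterisation of the sequences of bounds or of the exact resolutions.

Our constructions borrow two ideas from interactive proofs: restarting a protocol so that rare events decide its outcome [3], and checking a polynomial-time computation with public coins in logarithmic space [2]. Rounding has been used to simulate counter machines in [7], for linear dynamical systems with deterministic floating-point rounding. The rounding considered here is random and preserves expectations.

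## 2 POMDPs and Belief Grids

We first fix the model and describe the grid in the form used later.

**Definition 1 (POMDP).** A POMDP is a finite Markov decision process (MDP) with rational transition probabilities, in which each state carries an *observation*. States with the same observation enable the same actions. The initial state and two absorbing states, *win* and *lose*, each have their own observation. The set $S$ of states is linearly ordered.

The order is needed to define the triangulation, and we treat it as part of the model. Strategies see only past observations and actions. The *value* $V$ is the supremum, over strategies, of the probability of reaching *win*. Any observable target can be merged into a single such state.

A POMDP is *discounted* if every action leads to $\{win,lose\}$ with probability at least $1/2$. Doubling the remaining probabilities expresses $V$ as an optimal reward with discount factor $1/2$.

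**Tokens.** A *belief* is a distribution on the states of one observation. A belief $b$ lies on the *grid* of resolution $M$ if $Mb$ is an integer vector. We then say that state $s$ holds $Mb(s)$ *tokens*.

For any belief $b$, put $x=Mb$ and $c_i=x_1+\dots+x_i$. The *rounding* of $x$ is the random vector with entries

$$\lfloor c_i+\theta\rfloor-\lfloor c_{i-1}+\theta\rfloor,\qquad \theta\text{ uniform in }[0,1).\tag{1}$$

This is systematic sampling [10], and it coincides with Freudenthal interpolation. Indeed, the rule of [8] passes to the coordinates $y_i=M-c_{i-1}$. Its vertices are obtained from $\lfloor y\rfloor$ by raising coordinates in decreasing order of fractional part. With their barycentric weights, they form the distribution of $(\lfloor y_i+\theta\rfloor)_i$. Replacing $\theta$ by $1-\theta$ gives (1).

The following properties are immediate from (1).

- **(R1)** Entry $x_i$ becomes $\lfloor x_i\rfloor$ or $\lceil x_i\rceil$, with mean $x_i$. A non-integer therefore goes each way with positive probability.
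- **(R2)** Integer entries are unchanged and do not affect the rounding of other entries.
- **(R3)** If all entries are multiples of $1/2$, the non-integer entries are rounded alternately up and down. The two patterns are equally likely.

**Definition 2 (Grid bound).** The *grid MDP* of resolution $M$ has the grid beliefs as its states. After an action is chosen, an observation is drawn, the belief is updated by Bayes' rule, and the result is rounded. The *grid bound* $U_M$ is the maximal probability of reaching *win* in this MDP. Resolution $M$ is *exact* if $U_M=V$.

Thus $U_M$ is the limit of the value iteration in [11], with no stopping tolerance. A strategy in the grid MDP sees the outcome of every rounding. We have

$$V\le U_M\le U_1.\tag{2}$$

The first inequality is Lovejoy's bound. For the second, $U_1$ is the value under full observation, and by (R1) the linear extension of the fully observed value function is a supermartingale in every grid MDP. For discounted POMDPs, $U_M\to V$ [14, Thm. 1].

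**Weights.** Suppose two states hold $k$ and $M-k$ tokens, and an observation is $w$ times as likely from the first as from the second. Before rounding, this observation changes $k$ to

$$\varphi_w(k)=\frac{wkM}{wk+M-k}.$$

The map $\varphi_w$ is increasing, fixes $0$ and $M$, and has inverse $\varphi_{1/w}$.

## 3 The Bounds Produced by Refinement

We start with a small model whose bound depends on the arithmetic of $M$.

**Example 1.** The initial state moves to $l_0$ or $l_1$ with equal probability. These two states share one observation, and $r_0,r_1$ share another. Action *bet* wins from $l_1$ and loses from $l_0$. Action *go* moves $l_1$ to $r_1$ and $r_0$ to $l_0$ with probability 1. It moves $l_0$ to $r_0$, and $r_1$ to $l_1$, with probability $1/2$, and otherwise returns to the initial state. The belief on $\{l_0,l_1\}$ is always uniform, so $V=1/2$.

**Proposition 1.** *In Example 1, $U_M=d/M-1$, where $d$ is the least divisor of $2M^2$ with $d\ge 3M/2$.*

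*Proof.* Let $k$ count the tokens on $l_1$. Two steps of *go* without a return apply $\varphi_2$, round, apply $\varphi_2^{-1}$, and round again. Since $\varphi_2(k)=2M-2M^2/(M+k)$, the number $k^*=d-M$ is the least integer $k\ge M/2$ for which $\varphi_2(k)$ is an integer.

Initially $k\le\lceil M/2\rceil\le k^*$. Both $k^*$ and $\varphi_2(k^*)$ are integers, so monotonicity shows that $k$ never exceeds $k^*$. Hence $U_M\le k^*/M$.

If $M/2\le k<k^*$, rounding up twice strictly increases $k$. So $k^*$ is reached from the initial state with positive probability. A return to that state is possible whenever $k<M$. Playing *go* until $k=k^*$ therefore succeeds almost surely, and betting then wins with probability $k^*/M$. ∎

| $M$ | 2 | 4 | 6 | 8 | 12 | 15 | 20 | 24 | 28 | 1024 |
|---|---|---|---|---|---|---|---|---|---|---|
| $U_M$ | 1 | 1 | 1/2 | 1 | 1/2 | 2/3 | 3/5 | 1/2 | 3/4 | 1 |

The bound is exact precisely when $6\mid M$. It equals 1 at every prime and every power of two.

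**General behaviour.** We now state the main results, which are proved in Appx. B. To compute a rational number means to output a numerator and a denominator in binary.

**Theorem 1.** *Let $u_1,u_2,\dots$ be rationals in $[0,1]$, not all zero. There is a POMDP with $U_M=u_M$ for every $M\ge1$ if and only if:*

1. *$u_M$ is computable in time polynomial in $M$;*
2. *$u_M\le u_1$ for all $M$;*
3. *$\inf_M u_M>0$.*

*In that case, the value of the POMDP can be chosen to be any rational $v$ with $0<v\le\inf_M u_M$.*

**Theorem 2.** *For a set $X$ of positive integers, the following are equivalent:*

1. *$X$ is the set of exact resolutions of some POMDP;*
2. *$X$ is the set of exact resolutions of some discounted POMDP with value $2/3$;*
3. *membership of $M$ in $X$ is decidable in time polynomial in $M$, and either $1\notin X$ or $X$ contains every positive integer.*

Both constructions are effective, given an algorithm and a polynomial bound on its running time.

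**Corollary 1.**

1. *For every rational $v\in(0,1)$, some POMDP has $V=v=U_2<U_3<\cdots$ and $U_M\to1$.*
2. *It is undecidable whether a POMDP has some $U_M<1$, even under the promise that $V=1/100$. It is undecidable whether a discounted POMDP with value $2/3$ has an exact resolution.*
3. *For some fixed discounted POMDP, deciding whether a resolution given in binary is exact is EXPTIME-complete.*
4. *Deciding whether the grid bounds of a POMDP converge is $\Pi^0_3$-complete.*

*Proof.* For (1), take $u_1=1$ and $u_M=1-2(1-v)/M$ for $M\ge2$.

For (2), let $X$ contain those $M\ge2$ such that a given program halts within $M$ steps. Apply Thm. 2 to $X$, and Thm. 1 to the sequence that is $1/100$ on $X$ and 1 elsewhere.

For (3), padding gives an EXPTIME-complete language decidable in time $2^{O(n)}$. Encode its words as integers $M\ge2$.

For (4), the Cauchy criterion gives membership. It is $\Pi^0_3$-hard to decide whether every program in a computable list prints only finitely often. Dovetail the programs, numbered from 1. Put $u_{2t}=1/2+2^{-i}$ if step $t$ is a print by program $i$. Put $u_1=1$, and let all other terms be $1/2$. This sequence converges exactly when each program prints finitely often. ∎

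**Timed models.** The same sequences occur for POPTAs. Given a POMDP, add a clock $x$ with invariant $x\le1$, and give each enabled action the guard $x\ge1$ and a reset of $x$. The result is closed and diagonal-free and resets only non-zero clocks, as [11] requires. In its digital clocks semantics, delays map grid beliefs to grid beliefs. With the inherited state order, $V$ and all $U_M$ are therefore unchanged.

## 4 Running a Program on the Grid

We now describe the construction behind both theorems. It uses an intermediate model of computation.

**Definition 3 (Token machine).** A token machine $T$ is a finite program acting on finitely many piles, at least two. It starts with $N$ tokens, all in pile 1. Its instructions are:

- *choose* and *flip*, where the controller or a fair coin, respectively, selects one of two successor instructions;
- *pour*$(i,j)$, which moves all of pile $i$ to another pile $j$;
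- *halve*$(i,j)$, which moves half of pile $i$ to another pile $j$, with a fair coin placing the odd token if there is one;
- *assert*$(i,Z)$, for $Z\in\{\text{empty},\text{single},\text{even}\}$, which continues if the size of pile $i$ is 0, 1 or even, respectively, and otherwise rejects;
- *accept*, *reject* and *retry*, which halt.

There is also a parameter $\lambda\in\{1,1/2\}$. With probability $1-\lambda^2$, each instruction is *interrupted*, meaning that it is replaced by *retry*.

For a threshold $u\in(0,1]$, the *score* of a run is $1-u$ if it accepts, $0$ if it retries, and $-u$ if it rejects or never halts. The controller sees the entire run. Its strategy is *clean* if it makes no false assertion and halts almost surely.

Given $T$, $\lambda$ and a rational $\varepsilon\in(0,1/4]$, we build a POMDP $\mathsf P(T,\varepsilon,\lambda)$ in four parts.

**(A) States and rounds.** Apart from the initial state $\bar s$, *win* and *lose*, a state consists of a visible control point and a hidden *place*. The main places are the piles of $T$ and a place $p$ called the *probe*. A move to $\bar s$ is a *restart*. With probability $1-\lambda$, every step from a state other than *win* or *lose* is interrupted and replaced by a restart.

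A *round* begins at $\bar s$ and ends with a win, a loss or a restart. It scores $1-u$ for a win, $0$ for a restart, and $-u$ if it loses or never ends. A configuration of $T$ will be represented by the grid belief with the same piles and two further tokens on the probe, so that $N=M-2$.

**(B) Simple instructions.** Every instruction takes two steps. Except for assertions, the first is idle. We implement *choose* by two actions, and *flip* by a visible coin independent of the place. For *pour*$(i,j)$ and *halve*$(i,j)$, place $i$ changes to $j$ with probability 1 and $1/2$, respectively.

At *accept*, place $p$ wins with probability $\varepsilon$. At *reject*, place $p$ loses with probability $\varepsilon$. All remaining probability at the three halting instructions goes to a restart.

**(C) Assertions.** The first step of *assert*$(i,Z)$ splits $p$ uniformly into $p_1,\dots,p_4$, and place $i$ uniformly into $t_1,t_2$. These places are ordered as

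$$p_1,\ t_1,\ p_2,\ p_3,\ t_2,\ p_4.$$

In the second step, the controller selects one of the *claims* listed for $Z$.

| $Z$ | Claims |
|---|---|
| empty | $\{p_1,p_2,p_3,p_4\}$ |
| single | $\{p_1,p_2,t_2\}$ and $\{t_1,p_3,p_4\}$ |
| even | $\{p_1,p_3,t_1,t_2\}$ and $\{p_2,p_4,t_1,t_2\}$ |

Those of the six places that lie outside the claim move to *lose*. Those inside it return to the place they came from, $p$ or $i$. Other piles are unaffected. In the grid MDP, a claim is *valid* if none of the losing places holds a token.

**(D) Starting a round.** At $\bar s$, the controller has the following options.

- *Restart* immediately.
- *Guess.* One of two indistinguishable states is drawn uniformly, and the controller names one. A wrong guess loses. A correct guess wins with probability $\varepsilon$ and otherwise restarts.
- *Set up*, with $(m,w)=(2,4)$ or $(6,3)$. One of $2m$ indistinguishable states, numbered in order, is drawn uniformly. The next step sends the odd-numbered states to $p$ and the others to pile 1. The controller applies weight $1/2$ as often as it likes, and then weight $w$ once. It then either restarts or performs the *entry check*, which is *assert*$(2,\text{even})$. After the check, $T$ begins.

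To *apply weight* $w'$ means to continue with probability $w'/4$ from $p$ and $1/4$ from pile 1, and otherwise to restart.

In the POMDP itself, the entry check fails on half of the probability in the probe. In the grid MDP, it can be passed without risk when the probe holds two tokens. The following proposition, proved in Appx. A, records the consequences.

**Proposition 2.** *Let $4\varepsilon\le u\le1$, and consider one round of $\mathsf P(T,\varepsilon,\lambda)$.*

- **(a)** *In the POMDP, every strategy satisfies $\Pr(win)\le\varepsilon\Pr(lose)$.*
- **(b)** *At resolution 1, some strategy always ends the round, never loses, and wins with positive probability.*
- **(c)** *Let $M\ge2$. If every strategy of $T$ on $M-2$ tokens has expected score at most 0, then so does every strategy at resolution $M$.*
- **(d)** *Let $M\ge2$. Suppose a clean strategy of $T$ on $M-2$ tokens accepts with probability $\alpha$ and rejects with probability $\beta$. Then, for some $\kappa>0$, a strategy at resolution $M$ ends the round almost surely, wins with probability $\kappa\alpha$, and loses with probability $\kappa\beta$.*

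## 5 Conclusions

We have characterised the sequences of reachability bounds, and the sets of exact resolutions, that arise from the uniform Freudenthal grid. Any guarantee about refinement beyond the conditions of Thms. 1 and 2 needs further assumptions on the model.

The general construction chooses the order of the states, and its number of states per observation depends on the algorithm being simulated. We leave open the characterisation for a fixed small number of states per observation, and for interpolation that optimises over all convex combinations of grid points. The failures in Example 1 at primes and powers of two persist under every convex interpolation rule on the uniform grid, since each such rule reaches at least the ceiling with positive probability.

## A Proof of Proposition 2

We need three lemmas, concerning the initial draw, the set-up and the instructions.

**Lemma 1.** *Round the uniform belief on $2m$ states at resolution $M$, and let $k$ count the tokens on odd-numbered states. If $M\mid m$, then $k$ is $0$ or $M$, each with probability $1/2$. Otherwise $M/3\le k\le2M/3$.*

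*Proof.* By (1), token $j\in\{1,\dots,M\}$ lands on state $\lceil 2m(j-\theta)/M\rceil$. This number is odd exactly when $m(j-\theta)/M$ lies in $(0,1/2]$ modulo 1. As $j$ varies, these points take $h=M/\gcd(M,m)$ equally spaced positions, equally often.

If $h=1$, then $k\in\{0,M\}$, and (R1) gives the probabilities. If $h\ge2$, a half-open half-circle contains $\lfloor h/2\rfloor$ or $\lceil h/2\rceil$ of the positions. Both numbers lie in $[h/3,2h/3]$. ∎

**Lemma 2.** *Let $M\ge2$. Just before the entry check, the probe never holds exactly one token. Some strategy reaches this point with exactly two probe tokens, with positive probability and in a bounded number of steps.*

*Proof.* Let $k$ count the probe tokens. If $M\mid m$, then $k\in\{0,M\}$ by Lemma 1, and weights preserve this. Otherwise, either $w=4$ and $M\ge3$, or $w=3$ and $M\ge4$. In both cases

$$\varphi_w(1)=\frac{wM}{M+w-1}\ge2.$$

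The last weight therefore sends $k=0$ to 0, and every $k\ge1$ to at least 2. This proves the first statement.

For $M=2$, use $(m,w)=(2,4)$, which draws $k=2$ with probability $1/2$. For $M\in\{3,6\}$, also use $(2,4)$. For all other $M$, use $(6,3)$.

When $M\ge3$, these choices give $0<k<M$ by Lemma 1. For $2\le k<M$ we have $1<\varphi_{1/2}(k)<k$. Applying weight $1/2$ and rounding down thus reaches $k=1$ within $M$ steps, with positive probability. Finally, our choices satisfy $2\le\varphi_w(1)<3$, so the last rounding can give $k=2$. ∎

**Lemma 3.** *Start from a grid belief representing a configuration of $T$. The instructions choose, flip, pour and halve have the same effect in the grid MDP as in $T$. At an assertion, a valid claim exists if and only if the assertion is true, whatever the rounding. A valid claim restores the probe and all piles.*

*Proof.* The first three instructions need no rounding. Halving an odd pile creates exactly two non-integer entries, and (R3) applies. Two steps are interrupted with probability $1-\lambda^2$, as in $T$.

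Consider an assertion about a pile of size $z$. The six places receive the entries

$$(\tfrac12,\ \tfrac z2,\ \tfrac12,\ \tfrac12,\ \tfrac z2,\ \tfrac12),$$

and all other entries are integers. By (R2) and (R3), there are two cases.

- If $z$ is even, the probe tokens occupy $\{p_1,p_3\}$ or $\{p_2,p_4\}$. A claim for *even* is valid, and neither claim for *single* is valid.
- If $z$ is odd, the entries rounded up are $\{p_1,p_2,t_2\}$ or $\{t_1,p_3,p_4\}$. Neither claim for *even* is valid. If $z=1$, a claim for *single* is valid. If $z\ge3$, both $t_1$ and $t_2$ are occupied, so neither claim for *single* is valid.

The claim for *empty* is valid exactly when $z=0$. In all cases the places $p_j$ hold two tokens in total, and $t_1,t_2$ hold $z$. A valid claim loses no probability, so it restores these numbers without rounding. ∎

*Proof (of Proposition 2).* After the set-up has created the probe, no transition within the round leads from a pile into the probe or to *win*. Here we count $p_1,\dots,p_4$ as part of the probe and $t_1,t_2$ as part of their pile.

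**(a)** A guess is right and wrong with equal probability, so it satisfies the inequality. At the entry check, a play in the probe is at a uniformly random $p_j$, independently of the claim selected. It passes and loses with equal probability. A later win requires passing the check while in the probe, and then has conditional probability at most $\varepsilon$.

**(b)** At resolution 1, rounding reveals the state, so the controller can guess correctly.

**(d)** Use the strategy of Lemma 2. Enter the check if the probe has two tokens, and otherwise restart. Then follow the clean strategy, making valid claims as Lemma 3 allows. The instructions *accept* and *reject* win and lose, respectively, with probability $2\varepsilon/M$. We can take $\kappa$ to be $2\varepsilon/M$ times the probability that $T$ begins.

**(c)** Bayes' rule and rounding preserve expectations. Hence, once the probe has been created, the following quantity is a supermartingale within the round: $\varepsilon$ times the probe's share of the belief, replaced by 1 on a win and by 0 on a loss or restart. With $k$ probe tokens, the round is therefore won with probability at most $\varepsilon k/M$. This remains true conditionally on the next step being uninterrupted.

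Suppose an uninterrupted claim sends $j$ tokens to *lose*. It loses with probability $j/M$, so the expected score from that point is at most

$$(\varepsilon k-uj)/M.\tag{3}$$

Now consider the options at $\bar s$. Restarting scores 0. By Lemma 1 with $m=1$, a guess has expected score at most $\lambda^2(2\varepsilon/3-u/3)\le0$. A set-up that never enters the check cannot win. It remains to consider the entry check with $k$ probe tokens, where $k\ne1$ by Lemma 2.

- If $k=0$, winning is impossible.
- If $k\ge3$, the four probe entries equal $k/4$ and all other entries are integers. Either claim sends at least $k/4$ tokens to *lose*. For $k=3$, this holds because three different places are occupied. For $k\ge4$, it follows from $2\lfloor k/4\rfloor\ge k/4$. Thus (3) is at most 0.
- If $k=2$, an invalid claim has negative expected score by (3), and a valid claim starts $T$ on $M-2$ tokens.

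In the last case, Lemma 3 identifies the play, up to its first invalid claim, with a run of $T$ under a randomised strategy. The roundings within assertions serve as that strategy's private coins. Extend the strategy arbitrarily after an invalid claim.

Put $\delta=2\varepsilon/M\le1$. At a halting instruction, the expected score of the round is $\delta$ times the score of the run. An interruption scores 0 in both. An infinite play scores $-u\le-\delta u$. At an uninterrupted invalid claim, (3) is at most

$$(2\varepsilon-u)/M\le-\delta u,$$

because $2\varepsilon(1+u)\le4\varepsilon\le u$, whereas the run scores at least $-u$. The expected score of the round from the start of $T$ is therefore at most $\delta$ times that of a strategy of $T$, which is at most 0. ∎

## B Proofs of Theorems 1 and 2

Before proving the theorems, we show how a token machine can check a polynomial-time computation.

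**Definition 4 (Verifier).** A verifier is a finite program with counters, which it can increment, decrement and test for zero. It may also use *choose*, *flip* and the three halting instructions. It starts with $N$ in its first counter and zero in the others. It must halt on every run and keep its counters below a polynomial in $N$.

A tape of length $O(\log(N+2))$ can be stored as two polynomially bounded integers. Verifiers can therefore carry out any terminating computation within that space [5].

**Lemma 4.** *For every verifier $Q$ there are a token machine $T$ and a constant $C$ with the following properties, in the absence of interruptions.*

1. *On $N$ tokens, $T$ runs a preparation phase and then imitates $Q$ on input $N$.*
2. *The controller can deviate only by making a false assertion or by never finishing the preparation. It can always avoid both.*
3. *After the preparation, each step of $Q$ takes at most $C\log_2(N+2)$ instructions, whatever the controller does.*

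*Proof.* We first define an operation *take*$(i,j)$, which moves one token from pile $i$ to pile $j$ or reports that pile $i$ is empty. It uses a scratch pile, which is empty between calls. The controller has two options:

- assert that pile $i$ is empty, in which case this is reported;
- pour pile $i$ into the scratch pile, halve the scratch pile back into pile $i$ any number of times, assert that the scratch pile is single, and pour it into pile $j$.

If the operation finishes without a false assertion, its result is correct. Halving a pile of size $z\ge2$ leaves between 1 and $\lceil z/2\rceil$ tokens, so $\lceil\log_2z\rceil$ halvings always suffice.

Let $Q$ have $s$ counters, bounded by $(N+2)^e$. Put $K=s(e+1)+3$ and $n=\lfloor N/K\rfloor$. Choose $N_0$ such that $n\ge1$ and $(n+1)^{e+1}>(N+2)^e$ for all $N\ge N_0$.

The preparation first counts up to $N_0$ tokens. If $N<N_0$, then $Q$ is run in the finite control. Otherwise, the tokens are dealt into $K$ piles of size $n$. The remainder is set aside and its size is remembered.

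Each of $s(e+1)$ of these piles receives an initially empty partner. The size of the partner represents a digit in base $n+1$. Each counter is stored in $e+1$ digits, so a counter operation needs a bounded number of calls to *take*. One further pile is used to load $N$ into the first counter, by incrementing $K$ times per token and then adding the remainder. From the last two piles, the controller takes any positive number of tokens into a *clock* pile. This ends the preparation.

From then on, every halving within *take* must be preceded by asserting that the clock is even and halving it into a spare pile. The spare pile is poured back at the end of the call. The clock is never empty, so a call permits at most $\log_2N$ iterations without a false assertion. A clock of size $2^{\lceil\log_2n\rceil}\le2n$ permits all the halvings that are needed, since the digit piles hold at most $n$ tokens. ∎

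By increasing $N_0$, we can also prescribe an immediate *accept* or *retry* for finitely many $N$. This changes only the preparation and does not affect $C$.

**Audits.** A computation taking time polynomial in $N$ is described by a circuit of constants and binary NAND gates, of polynomial size $g$. Its wiring and output positions are computable in space $O(\log(N+2))$ [6].

A verifier can *audit* a statement about the value of a gate as follows. At a constant, it retries if the statement is true and rejects otherwise. At a NAND gate, the controller states values for both inputs. The verifier rejects if these are inconsistent with the stated output. Otherwise it flips a coin to select one input, and audits that statement.

An audit never accepts. A true statement, defended truthfully, always leads to a retry. A false statement leads to rejection with probability at least $2^{-g}$, since any consistent pair of input statements includes a false one.

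*Proof (of Thm. 1).* For necessity, the grid MDP has at most $(M+1)^{|S|}$ states, and its probabilities have $O(\log(M+1))$ bits. Linear programming gives condition 1, and (2) gives condition 2. Since $U_1>0$, some path leads to *win*. Playing its actions shows that $V>0$, so (2) also gives condition 3.

For sufficiency, we may assume $u_1=1$. The general case follows by realising $u_M/u_1$ and $v/u_1$, and then redirecting a fraction $1-u_1$ of each transition entering *win* to *lose*. Put $\lambda=1$ and $\varepsilon=v/4$.

For $N\ge0$, write $u=u_{N+2}=a/b$ with $0<a\le b<2^\ell$, where $\ell$ is a polynomial in $N$. Take a circuit of size $g$ that outputs the $\ell$-bit expansions of $a$ and $b$. Put $D=g+\ell+1$. The verifier proceeds as follows.

1. For each bit position, starting with the most significant, the controller announces the bit of $a$ and then the bit of $b$. After each announcement, a coin decides whether to end the run by auditing it. A third coin supplies the corresponding bit of a random integer $r$.
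2. If no audit occurred, the verifier flips $D$ coins and retries unless all show heads.
3. Let $a',b'$ be the announced numbers. The verifier accepts if $r<a'$, rejects if $a'\le r<b'$, and otherwise retries.

The comparisons are maintained bit by bit in the finite control, so logarithmic space suffices.

Truthful play accepts with probability $ca$ and rejects with probability $c(b-a)$, where $c=2^{-3\ell-D}$. Its expected score is $c(a-ub)=0$.

No strategy does better. At any announcement, continuing truthfully has expected score at least $-u2^{-D}$. A false announcement has expected score at most

$$(1-u)2^{-D}-u2^{-g-1}\le-u2^{-D},$$

because $u\ge2^{-\ell}$. Lying during the audit of a true statement scores at most 0, which is also the truthful score. Replacing a strategy by truthful play from its first lie onwards therefore cannot lower its expected score.

Let $T$ be the machine of Lemma 4. Its additional deviations receive the lowest possible score, so its optimal expected score is also 0. Truthful play gives a clean strategy.

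Consider $\mathsf P(T,\varepsilon,1)$ at resolution $M=N+2$, and let $W$ be the overall winning probability of any strategy. Summing Proposition 2(c) over the rounds gives $(1-u)W\le u(1-W)$, so $W\le u$. Repeating the strategy of Proposition 2(d) wins with probability $a/b=u$. Hence the grid bound is $u_M$ for all $M\ge2$. By Proposition 2(b), it is 1 at $M=1$.

Summing Proposition 2(a) over the rounds shows that the true value is at most $\varepsilon$. Finally, add a new initial state offering a choice between entering $\bar s$ and a lottery that wins with probability $v$ and otherwise loses. The value becomes $v$, and the grid bounds are unchanged because $v\le u_M$. ∎

*Proof (of Thm. 2).* Statement 2 clearly implies statement 1.

Assume statement 1. If $X$ is non-empty, then $V$ is a fixed rational, which can be compared with $U_M$ in time polynomial in $M$. If $1\in X$, then (2) makes every resolution exact. This gives statement 3.

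Now assume statement 3. If $X$ contains every positive integer, a single lottery with success probability $2/3$ suffices. Otherwise $1\notin X$, and we put $u=2/3$, $\varepsilon=1/6$ and $\lambda=1/2$.

Take a circuit of size $g$ deciding whether $N+2\notin X$. Let $\tau\ge g$ be a polynomial bound on the number of verifier steps in an audit of its output. Such a bound exists because the audit always halts and has polynomially many configurations. Put $D=(N+2)\tau$.

The verifier begins by flipping a coin. On heads, it audits the statement that $N+2\notin X$. On tails, it flips $D$ more coins, accepts if all show heads, and otherwise retries. Let $T$ and $C$ be given by Lemma 4.

If $N+2\notin X$, clean truthful play accepts with positive probability and never rejects.

If $N+2\in X$, the audited statement is false. Each instruction escapes interruption with probability $1/4$. By the time bound in Lemma 4, the heads branch therefore rejects with probability at least

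$$2^{-\tau}\,4^{-C\tau\log_2(N+2)}$$

under every strategy. The tails branch accepts with probability at most $2^{-(N+2)\tau}$. Once $N+2\ge1+2C\log_2(N+2)$, rejection is at least as likely as acceptance, so the expected score is at most 0. For the finitely many remaining $N$, let the preparation retry if $N+2\in X$ and accept otherwise.

In $\mathsf P(T,\varepsilon,\lambda)$, replace every restart by a move to *win* with probability $2/3$ and to *lose* with probability $1/3$. The resulting POMDP is discounted. Both in it and in its grid MDPs, the probability of winning is $2/3$ plus the expected score of one round.

Proposition 2(a), together with the option of restarting immediately, gives $V=2/3$. Proposition 2(c) gives $U_M=2/3$ for $M\in X$. Propositions 2(b) and 2(d) give $U_M>2/3$ for $M\notin X$. Hence the exact resolutions are precisely the elements of $X$. ∎
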